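# A short proof of the bounds on causal effects for semi-competing risks data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With semi-competing risks, death may prevent a disease from occurring, and treatment may change who falls ill at all. Nevo and Gorfine therefore defined causal effects within the always-diseased and never-diseased strata, and gave six bounds on these effects under an order preservation assumption. Bounds of this kind are usually derived by writing an observed group as a mixture of two strata and solving for one component. In this paper, we obtain all six bounds from a single inclusion of events, with no mixture equation and no reference to the remaining strata. The argument also tightens three of the bounds, and a short construction shows that the resulting intervals are sharp.

## 1 Introduction

Semi-competing risks data record a non-terminal event, such as disease diagnosis, and a terminal event, such as death, after which the first event can no longer occur (Fine et al., 2001). A comparison of diagnosis times between treatment groups is hard to interpret, since a person may be diagnosed under one treatment and die disease-free under the other.

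Building on principal stratification (Frangakis and Rubin, 2002), Nevo and Gorfine (2020) restricted attention to people who would be diagnosed under both treatments, or under neither. Their main non-parametric result, Proposition 1 of their paper, bounds three causal effects within these two strata. Zehavi et al. (2025) later gave bounds of the same form for a larger stratum.

Related bounds have a long history in the truncation-by-death problem (Zhang and Rubin, 2003). The standard derivation expresses an observed group as a mixture of the target stratum and a nuisance stratum; concise accounts are given by Richardson et al. (2014) and Ding (2023, Theorem 26.1). Horowitz and Manski (1995) found sharp bounds on a mixture component, Imai (2008) and Lee (2009) established sharpness for principal stratum effects, and Long and Hudgens (2013) narrowed such bounds using a covariate.

In this paper, we replace the mixture by an inclusion. Under order preservation, each stratum of interest equals an observable group in one treatment arm and is contained in an observable group in the other. The equality identifies one term of each effect, and the inclusion bounds the other. Our contributions are:

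- A self-contained proof of all six bounds from one one-sided inequality.
- Sharp versions of the bounds, read from the same inequality.
- Short proofs of the two refinements given by Nevo and Gorfine, under a ranking assumption and with a covariate.

The inequality is the upper half of the classical Boole–Fréchet inequalities (Fréchet, 1935), and we claim only the economy of its use here. Statements and numbering attributed to Nevo and Gorfine follow their October 2020 preprint. Their own proof is in supplementary materials that were not available to us, so our comparisons are with the standard mixture derivation.

## 2 Notation and causal estimands

For $a=0,1$, denote by $T_1(a)$ and $T_2(a)<\infty$ the potential diagnosis and death times under treatment $a$, with $T_1(a)=\infty$ if death occurs without diagnosis. The event of being diagnosed under treatment $a$ is
$$D_a=\{T_1(a)\le T_2(a)\}.$$
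The always-diseased, never-diseased and disease-harmed strata are
$$ad=D_0\cap D_1,\qquad nd=D_0^c\cap D_1^c,\qquad dh=D_0^c\cap D_1,$$
with probabilities $\pi_{ad}$, $\pi_{nd}$ and $\pi_{dh}$. For $0\le t<\infty$, the estimands are
$$\Delta_{j,g}(t)=\Pr[T_j(1)\le t\mid g]-\Pr[T_j(0)\le t\mid g],\qquad (j,g)=(2,ad),\ (2,nd),\ (1,ad).$$
Whenever an effect is discussed, its stratum is taken to have positive probability, so that the effect is defined.

The actual treatment and event times are $(A,T_1,T_2)$, with $0<\Pr(A=1)<1$. For an event $\mathcal Q$, we write
$$F_{j|\mathcal Q}(t)=\Pr(T_j\le t\mid\mathcal Q),\qquad S_{j|\mathcal Q}(t)=1-F_{j|\mathcal Q}(t),\qquad \eta_{\mathcal Q}=\Pr(T_1\le T_2\mid\mathcal Q).$$
A product such as $F_{2|A=1}(t)\,\eta_{A=1,T_2\le t}$ is read as zero if its first factor is zero.

## 3 Identifiability

We work under the three assumptions of Nevo and Gorfine.

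**Assumption 1** (SUTVA). $T_j=T_j(A)$ for $j=1,2$.

**Assumption 2** (Ignorability). $A$ is independent of $\{T_1(a),T_2(a)\}$ for $a=0,1$.

**Assumption 3** (Order preservation). $D_0\subseteq D_1$.

### 3.1 Bounds

The following is the result of Nevo and Gorfine.

**Proposition 1.** *Under Assumptions 1–3, $\pi_{ad}=\eta_{A=0}$, $\pi_{nd}=1-\eta_{A=1}$, and for each of the three effects and every $t$,*
$$\mathcal L_{j,g}(t)\le\Delta_{j,g}(t)\le\mathcal U_{j,g}(t),$$
*where*
$$
\begin{aligned}
\mathcal L_{2,ad}(t)&=\max\Big\{0,\,1-\frac{S_{2|A=1}(t)}{\eta_{A=0}}\Big\}-F_{2|A=0,T_1\le T_2}(t),\\
\mathcal U_{2,ad}(t)&=\min\Big\{1,\,F_{2|A=1}(t)\frac{\eta_{A=1,T_2\le t}}{\eta_{A=0}}\Big\}-F_{2|A=0,T_1\le T_2}(t),\\
\mathcal L_{2,nd}(t)&=F_{2|A=1,T_1>T_2}(t)-\min\Big\{1,\,F_{2|A=0}(t)\frac{1-\eta_{A=0,T_2\le t}}{1-\eta_{A=1}}\Big\},\\
\mathcal U_{2,nd}(t)&=F_{2|A=1,T_1>T_2}(t)-\max\Big\{0,\,1-\frac{S_{2|A=0}(t)}{1-\eta_{A=1}}\Big\},\\
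\mathcal L_{1,ad}(t)&=\max\Big\{0,\,1-\frac{S_{1|A=1}(t)}{\eta_{A=0}}\Big\}-F_{1|A=0,T_1\le T_2}(t),\\
\mathcal U_{1,ad}(t)&=\min\Big\{1,\,\frac{F_{1|A=1}(t)}{\eta_{A=0}}\Big\}-F_{1|A=0,T_1\le T_2}(t).
\end{aligned}
$$

*Proof.* By Assumptions 1 and 2, $\{T_1(a),T_2(a)\}$ is distributed as $(T_1,T_2)$ given $A=a$. By Assumption 3, $ad=D_0$ and $nd=D_1^c$. This gives the two proportions and one term of each effect:
$$\Pr[T_j(0)\le t\mid ad]=F_{j|A=0,T_1\le T_2}(t),\qquad \Pr[T_2(1)\le t\mid nd]=F_{2|A=1,T_1>T_2}(t).\tag{1}$$

For any events $E$ and $G\subseteq H$ with $\Pr(G)>0$, the inclusion $E\cap G\subseteq E\cap H$ gives
$$\Pr(E\mid G)\le\min\Big\{1,\,\frac{\Pr(E\cap H)}{\Pr(G)}\Big\}.\tag{2}$$
The other term of each effect is $\Pr(Y\le t\mid G)$, with $Y$ and $G\subseteq H$ as in the following table.

| Effect | $Y$ | $G\subseteq H$ | $\Pr(Y\le t,\,H)$ equals | $\Pr(Y>t,\,H)$ is at most |
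|---|---|---|---|---|
| $\Delta_{2,ad}$ | $T_2(1)$ | $ad\subseteq D_1$ | $F_{2\mid A=1}(t)\,\eta_{A=1,T_2\le t}$ | $S_{2\mid A=1}(t)$ |
| $\Delta_{2,nd}$ | $T_2(0)$ | $nd\subseteq D_0^c$ | $F_{2\mid A=0}(t)\,(1-\eta_{A=0,T_2\le t})$ | $S_{2\mid A=0}(t)$ |
| $\Delta_{1,ad}$ | $T_1(1)$ | $ad\subseteq D_1$ | $F_{1\mid A=1}(t)$ | $S_{1\mid A=1}(t)$ |

In each row, (2) with $E=\{Y\le t\}$ gives the minimum in the statement as an upper bound on this term. With $E=\{Y>t\}$, after subtraction from one, it gives the maximum as a lower bound. Taking the differences with (1) yields the six bounds. $\square$

For comparison, the mixture derivation splits $H$ into $G$ and $dh$, and starts from
$$\Pr(E\mid H)=w\Pr(E\mid G)+(1-w)\Pr(E\mid dh).$$
It then identifies the weight $w$, solves for $\Pr(E\mid G)$, and varies the unknown $\Pr(E\mid dh)$ over $[0,1]$. To reach Proposition 1, it must also convert probabilities conditional on $H$ into joint probabilities. The proof above needs none of these steps. It has no nuisance parameter, and its lower and upper bounds are the same inequality applied to complementary events.

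### 3.2 Sharp bounds

The last column of the table replaces $\Pr(Y>t,H)$ by $\Pr(Y>t)$. This loses information, because $Y$ and $H$ refer to the same treatment arm and their joint distribution is identified. Omitting the replacement gives
$$
\begin{aligned}
\mathcal L^*_{j,ad}(t)&=\max\Big\{0,\,1-\frac{\eta_{A=1}\,S_{j|A=1,T_1\le T_2}(t)}{\eta_{A=0}}\Big\}-F_{j|A=0,T_1\le T_2}(t),\qquad j=1,2,\\
\mathcal U^*_{2,nd}(t)&=F_{2|A=1,T_1>T_2}(t)-\max\Big\{0,\,1-\frac{(1-\eta_{A=0})\,S_{2|A=0,T_1>T_2}(t)}{1-\eta_{A=1}}\Big\}.
\end{aligned}
$$

**Proposition 2.** *Under Assumptions 1–3, for every $t$,*
$$\Delta_{j,ad}(t)\in[\mathcal L^*_{j,ad}(t),\,\mathcal U_{j,ad}(t)]\quad(j=1,2),\qquad \Delta_{2,nd}(t)\in[\mathcal L_{2,nd}(t),\,\mathcal U^*_{2,nd}(t)].$$
*Every point of each interval is the value of that effect in some model that satisfies Assumptions 1–3 and has the same distribution of $(A,T_1,T_2)$.*

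The proof is given in Section A.1 of the Appendix. These intervals are the bounds of Horowitz and Manski (1995) specialized to the present strata, and the construction uses their idea in the manner of Imai (2008) and Lee (2009). Thus, three of the six bounds in Proposition 1 are already sharp. Each of the other three is strictly improved exactly when $\Pr(Y>t,H^c)>0$ and $\Pr(Y>t,H)<\Pr(G)$.

The improvement can be large. Nevo and Gorfine noted that $\mathcal L_{1,ad}(t)$ becomes uninformative at large $t$. Indeed, $S_{1|A=1}(t)$ decreases to $\pi_{nd}$, so as $t\to\infty$,
$$\mathcal L_{1,ad}(t)\to-\min\{1,\pi_{nd}/\pi_{ad}\},\qquad\text{whereas}\qquad \mathcal L^*_{1,ad}(t)\to0.$$
At the proportions estimated in their Alzheimer's disease study, $\pi_{ad}=0.35$ and $\pi_{nd}=0.53$, the maximum in $\mathcal L_{1,ad}(t)$ is zero for all $t$. The maximum in $\mathcal L^*_{1,ad}(t)$ is positive once $S_{1|A=1,T_1\le T_2}(t)<0.35/0.47\approx0.74$.

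### 3.3 Ranking assumption and covariates

We now turn to Propositions 2 and 3 of Nevo and Gorfine, each of which uses one further assumption.

**Assumption 4.** At the time $t$ considered, $\Pr[T_1(1)\le t\mid ad]\ge\Pr[T_1(1)\le t\mid dh]$, or $\pi_{dh}=0$.

**Assumption 5.** $Z$ is a discrete baseline covariate, and $A$ is independent of $\{Z,T_1(a),T_2(a)\}$ for $a=0,1$.

Let $\nu(z)=\Pr(Z=z\mid A=0,T_1\le T_2)$. Define $\mathcal L^Z_{2,ad}(t)$ and $\mathcal U^Z_{2,ad}(t)$ by computing $\mathcal L_{2,ad}(t)$ and $\mathcal U_{2,ad}(t)$ conditionally on $Z=z$ and averaging with weights $\nu(z)$ over the levels with $\nu(z)>0$.

**Proposition 3.** *Suppose Assumptions 1–3 hold.*

*(i) Under Assumption 4, $\Delta_{1,ad}(t)\ge F_{1|A=1,T_1\le T_2}(t)-F_{1|A=0,T_1\le T_2}(t)$.*

*(ii) Under Assumption 5,*
$$\mathcal L_{2,ad}(t)\le\mathcal L^Z_{2,ad}(t)\le\Delta_{2,ad}(t)\le\mathcal U^Z_{2,ad}(t)\le\mathcal U_{2,ad}(t).$$

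The proof is given in Section A.2. In part (ii), one chain of inequalities shows both that the adjusted bounds are valid and that they lie within the unadjusted ones. The comparison of a sum of minima with a minimum of sums is due in this setting to Long and Hudgens (2013).

## 4 Discussion

The partial identification result of Nevo and Gorfine rests on two facts. Order preservation makes each stratum observable in one arm, and in the other arm the stratum lies inside an observable group. Proposition 2 shows that, for a given effect and time, nothing more can be learned from the distribution of $(A,T_1,T_2)$ under these assumptions.

Inequality (2) uses no property of event times, so the same argument bounds the probability of any event determined by $\{T_1(a),T_2(a)\}$ within either stratum. Our results concern population-level bounds. Estimation under right censoring and point identification through frailty models are separate parts of the work of Nevo and Gorfine and are not treated here.

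## Appendix: Remaining proofs

### A.1 Proof of Proposition 2

Validity follows from the proof of Proposition 1, keeping $\Pr(Y>t,H)$ unchanged. For sharpness, let $W_a=(T_1(a),T_2(a))$, let $P_a$ be the law of $(T_1,T_2)$ given $A=a$, and put $R=\{(t_1,t_2):t_1\le t_2\}$.

Consider $\Delta_{j,ad}(t)$, and write $\eta=\eta_{A=0}=P_0(R)$ and $B=\{(t_1,t_2):t_j\le t\}$. The points of the stated interval are the numbers $p-F_{j|A=0,T_1\le T_2}(t)$ with $p\in[0,1]$ and
$$\eta p\le P_1(B\cap R),\qquad \eta(1-p)\le P_1(B^c\cap R).\tag{3}$$
Fix such a $p$. Omitting here and below any term whose coefficient is zero, define
$$Q=p\,P_1(\cdot\mid B\cap R)+(1-p)\,P_1(\cdot\mid B^c\cap R).$$
By (3), $Q$ is well defined and $\eta Q\le P_1$ as measures. Hence $P_1=\eta Q+(1-\eta)Q'$ for some probability measure $Q'$. Give $(W_0,W_1)$ the law
$$\eta\,\big[P_0(\cdot\mid R)\otimes Q\big]+(1-\eta)\,\big[P_0(\cdot\mid R^c)\otimes Q'\big],$$
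whose marginals are $P_0$ and $P_1$. Draw $A$ independently with its original distribution, and set $(T_1,T_2)=W_A$.

Assumptions 1 and 2 hold, and the distribution of $(A,T_1,T_2)$ is unchanged. The event $W_0\in R$ occurs only in the first component, in which $W_1\in R$ as well. So Assumption 3 holds after a null set is discarded, and $ad$ is the first component. Therefore $\Pr[T_j(1)\le t\mid ad]=Q(B)=p$, and by (1) the effect has the required value.

For $\Delta_{2,nd}(t)$, note that Assumption 3 is equivalent to $D_1^c\subseteq D_0^c$. The same construction applies with the two arms interchanged, $R$ and $R^c$ interchanged, and $\eta=1-\eta_{A=1}$. It attains every value of $\Pr[T_2(0)\le t\mid nd]$ allowed by the bounds. $\square$

### A.2 Proof of Proposition 3

(i) Since $D_1$ is the disjoint union of $ad$ and $dh$, the probability $F_{1|A=1,T_1\le T_2}(t)=\Pr[T_1(1)\le t\mid D_1]$ is a weighted average of the two probabilities in Assumption 4, or equals the first if $\pi_{dh}=0$. It is therefore at most $\Pr[T_1(1)\le t\mid ad]$. Now subtract the first identity in (1).

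(ii) By Assumptions 1 and 5, $\{Z,T_1(a),T_2(a)\}$ is distributed as $(Z,T_1,T_2)$ given $A=a$. Since $ad=D_0$, we have $\nu(z)=\Pr(Z=z\mid ad)$ and $\eta_{A=0,Z=z}=\Pr(ad\mid Z=z)$. For any events $E$ and $H\supseteq ad$,
$$\Pr(E\mid ad)\le\sum_{z:\,\nu(z)>0}\nu(z)\min\Big\{1,\frac{\Pr(E\cap H\mid Z=z)}{\Pr(ad\mid Z=z)}\Big\}\le\min\Big\{1,\frac{\Pr(E\cap H)}{\pi_{ad}}\Big\}.$$
The first inequality is (2) within each level of $Z$. For the second, bound all the minima by their first entries or all by their second entries, and use $\nu(z)/\Pr(ad\mid Z=z)=\Pr(Z=z)/\pi_{ad}$.

For the upper bounds, take $E=\{T_2(1)\le t\}$ and $H=D_1$. For the lower bounds, take $E=\{T_2(1)>t\}$ and $H$ the whole sample space, and subtract the chain from one. In both cases, subtracting
$$\Pr[T_2(0)\le t\mid ad]=F_{2|A=0,T_1\le T_2}(t)=\sum_z\nu(z)F_{2|A=0,T_1\le T_2,Z=z}(t)$$
completes the proof. $\square$

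## References

Ding, P. (2023). *A First Course in Causal Inference*. arXiv:2305.18793.

Fine, J. P., Jiang, H. and Chappell, R. (2001). On semi-competing risks data. *Biometrika* 88, 907–919.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Fréchet, M. (1935). Généralisation du théorème des probabilités totales. *Fundamenta Mathematicae* 25, 379–387.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with "truncation-by-death". *Statistics & Probability Letters* 78, 144–149.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

Long, D. M. and Hudgens, M. G. (2013). Sharpening bounds on principal effects with covariates. *Biometrics* 69, 812–819.

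Nevo, D. and Gorfine, M. (2020). Causal inference for semi-competing risks data. arXiv:2010.04485. Journal version in *Biostatistics* 23 (2022).

Richardson, A., Hudgens, M. G., Gilbert, P. B. and Fine, J. P. (2014). Nonparametric bounds and sensitivity analysis of treatment effects. *Statistical Science* 29, 596–618.

Zehavi, T., Obolski, U., Chowers, M. and Nevo, D. (2025). Causal effects on non-terminal event time with application to antibiotic usage and future resistance. arXiv:2506.09624.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28, 353–368.
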